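# Optimality conditions for nonconvex vector equilibrium problems via the persistent homology of the Lagrangians

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study cone-constrained vector equilibrium problems whose data are cone upper semicontinuous but need not be convex. The constraint cone is solid, and either the image spaces or the domain are finite dimensional, the latter in a homological sense. We prove that every weakly, Henig or globally efficient solution satisfies the linear multiplier rule up to an error of at most $\delta_0+\dots+\delta_{m-1}$. Here $m$ depends only on the dimensions, and $\delta_k$ is the greatest lifetime of a reduced $k$-dimensional homology class in the sublevel sets of the normalized Lagrangians. This bound is best possible. Under Slater's condition, a local form of it is necessary and sufficient for the exact rule. Working on finite dimensional sections, we also obtain Gong's four characterizations, in arbitrary dimension, with convexity replaced by a weaker homological assumption.

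*Keywords:* Vector equilibrium problems; Lagrange multiplier; Weakly efficient solution; Properly efficient solution; Duality gap; Persistent homology

## 1. Introduction

In what follows, $X$ and $Z$ are real Hausdorff topological vector spaces and $Y$ is a real Hausdorff locally convex space. The cones $C\subset Y$ and $K\subset Z$ are closed, convex and pointed, with $C\neq\{0\}$ and $\operatorname{int}K\ne\emptyset$. We are given a nonempty set $X_0\subset X$, not necessarily convex, and mappings $g:X_0\to Z$ and $F:X_0\times X_0\to Y$ with $F(x,x)=0$. Put
$$A=\{x\in X_0: g(x)\in K\}.$$
The vector equilibrium problem with constraints (VEPC) asks for $x\in A$ such that $F(x,y)\notin -H$ for all $y\in A$. Different open convex cones $H$ give different kinds of solution. *Slater's condition* means that $g(x_0)\in\operatorname{int}K$ for some $x_0\in X_0$.

Gong [1] assumed Slater's condition, convexity of $X_0$, $C$-convexity of $F(x,\cdot)$ and $K$-concavity of $g$. For $\operatorname{int}C\neq\emptyset$, he proved that $x\in A$ is weakly efficient if and only if some $y^*\in C^*\setminus\{0\}$ and $z^*\in-K^*$ satisfy
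$$z^*(g(x))=0,\qquad y^*(F(x,y))+z^*(g(y))\ge 0\quad\text{for all }y\in X_0.\tag{1}$$
He characterized Henig efficient, globally efficient and superefficient solutions by restricting $y^*$ further.

Qiu [2] and Long, Huang and Peng [3] replaced convexity by convexlike assumptions such as near subconvexlikeness. Flores-Bazán, Hadjisavvas and Vera [4] showed that the underlying separation is equivalent to the pointedness of a cone built from the image. For nonconvex Lipschitz data, García-Castaño and Melguizo-Padial [5] recently used convex processes in place of linear multipliers. These results do not measure how far (1) can fail. The classical estimate of that kind, due to Aubin and Ekeland [6], concerns separable scalar programs and uses the distance of the data from convexity.

Topological substitutes for convexity are known in minimax theory. Debreu [7] and McClendon [8] used contractible or acyclic sets under compactness assumptions. Ricceri [9] used connected sublevel sets when the parameter runs over an interval. Results of this type need sets that have no holes of the relevant kind.

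We allow holes, and show that their depth controls the error in (1). Assume that the data are cone upper semicontinuous and that the number $m$ of Definition 2.2 is finite. The latter holds if $Y$ and $Z$ are finite dimensional, and it holds for arbitrary $Y,Z$ if $X_0$ is a finite dimensional convex set. We prove the following.

- The least error in (1) over normalized multipliers is at most $\delta_0+\dots+\delta_{m-1}$ (Theorem 3.1(i)). No continuous monotone function of these depths gives a better bound (Theorem 4.2).
- If the least error is finite, only multipliers near one dual solution matter. Under Slater's condition, the exact rule holds precisely when the holes met at distance $t$ from it, at levels just above the dual value, have depth $o(t)$ along a sequence (Theorem 3.1(ii), Corollary 3.1).
- For continuous separable data on a product of polytopes, with $Y,Z$ finite dimensional, the bound does not grow with the number of blocks (Theorem 4.1).

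Theorem 3.2 applies the method on sections, and contains Theorems 3.1–3.3 and Corollary 3.1 of [1] in their full generality.

The case without holes, for finite dimensional multipliers or a compact domain, is close to [7–9]. To our knowledge, the estimate, its local form, its optimality, and the treatment of infinite dimensional multipliers on a noncompact domain are new. Several tools are borrowed. Lemma 2.2 is a chain version of filtered and homological selection arguments [10,11], and Lemma 2.3 is a Lefschetz-type argument. Errors also accumulate degree by degree in the approximate nerve theorem [12]. The depth we use, and its behaviour under tensor products, appear in [13] under the name boundary depth.

## 2. Preliminaries and definitions

For a cone $H$, let $H^*$ be the set of continuous linear functionals that are nonnegative on $H$. Let $C^\sharp$ consist of those that are positive on $C\setminus\{0\}$. A base of $C$ is a convex set $B$ with $C=\operatorname{cone}B$ and $0\notin\operatorname{cl}B$. Given a base, put
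$$C^\Delta(B)=\{y^*\in Y^*:\inf\nolimits_B y^*>0\}.$$
As in [1], fix $b^*\in C^\Delta(B)$, let $V_B=\{v:|b^*(v)|<\frac12\inf_Bb^*\}$, and write $C_U(B)=\operatorname{cone}(B+U)$.

The letter $H$ will denote a nonempty open convex subset of $Y$ such that $0\notin H$, $tH=H$ for $t>0$, and $H+C\subset H$. Then $H^*\subset C^*$.

**Definition 2.1.** A point $x\in A$ is an *$H$-solution* if $F(x,A)\cap(-H)=\emptyset$. Following [1], it is

- *weakly efficient* if $\operatorname{int}C\ne\emptyset$ and $x$ is an $(\operatorname{int}C)$-solution;
- *Henig efficient* if $F(x,A)\cap(-\operatorname{int}C_U(B))=\emptyset$ for some neighborhood $U\subset V_B$ of $0$;
- *globally efficient* if $F(x,A)\cap(-G)\subset\{0\}$ for some pointed convex cone $G$ with $C\setminus\{0\}\subset\operatorname{int}G$;
- *superefficient* if every neighborhood $V$ of $0$ contains $\operatorname{cone}(F(x,A))\cap(U-C)$ for some neighborhood $U$ of $0$.

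If $B$ is bounded and closed, superefficient and Henig efficient solutions coincide [14, Proposition 2]. In that case $C^\Delta(B)=\operatorname{int}C^*$ in the strong topology [1, Lemma 2.1].

**Lemma 2.1.** *Let $\Gamma$ be $C^*\setminus\{0\}$ for weak efficiency (with $\operatorname{int}C\neq\emptyset$), $C^\Delta(B)$ for Henig efficiency, and $C^\sharp$ for global efficiency. A solution of each kind is an $H$-solution for some $H$ with $H^*\setminus\{0\}\subset\Gamma$. Conversely, if $x\in A$ satisfies (1) with $y^*\in\Gamma$ and $z^*\in-K^*$, it is a solution of that kind.*

**Proof.** A nonzero element of $H^*$ is positive on the open set $H$. So we may take $H=\operatorname{int}C$ in the weak case and $H=\operatorname{int}G$ in the global case. In the Henig case, shrink $U$ to an open convex balanced neighborhood and take $H=\operatorname{int}C_U(B)\supset B+U$. A nonzero $y^*\in H^*$ then satisfies $\inf_By^*\ge\sup_Uy^*>0$.

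Conversely, (1) gives $y^*(F(x,y))\ge0$ on $A$, which settles the weak case. In the global case take $G=\{y^*>0\}\cup\{0\}$. In the Henig case take $U=V_B\cap\{|y^*|<\inf_By^*\}$, so that $y^*$ is positive on $\operatorname{int}C_U(B)$. □

Fix $x\in A$, a cone $H$, and points $c_0\in H$, $k_0\in\operatorname{int}K$. Set
$$P=H\times(-\operatorname{int}K),\qquad e=(c_0,-k_0),\qquad \Phi(y)=(F(x,y),g(y)),$$
$$\Lambda=\{\lambda=(y^*,z^*)\in H^*\times(-K^*):\lambda(e)=1\}.$$
The set $\Lambda$ is nonempty and convex. Its members are bounded by $1$ on the neighborhood $(e-P)\cap(P-e)$ of $0$, so $\Lambda$ is compact in the weak\* topology, which we always use. By separation,
$$v\in-P\iff\lambda(v)<0\ \text{ for all }\lambda\in\Lambda.\tag{2}$$

Define the Lagrangians, the dual function and the gap by
$$L_\lambda(y)=y^*(F(x,y))+z^*(g(y)),\qquad d(\lambda)=\inf_{X_0}L_\lambda,\qquad\gamma=-\max_\Lambda d.$$
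The maximum exists because $d$ is upper semicontinuous. A maximizer is called a *dual solution*. Since $L_\lambda(x)\le0$, we have $\gamma\in[0,\infty]$. Thus $\gamma$ is the least error with which the inequality in (1) can be satisfied on $\Lambda$.

We write $\widetilde H_k$, $k\geq 0$, for reduced singular homology over a fixed field, with $\widetilde H_k(\emptyset)=0$. For nonempty $D\subset X$, let $n(D)$ be the least $n\geq0$ such that $\widetilde H_k(O)=0$ for all $k\ge n$ and all relatively open $O\subset D$. If there is no such $n$, put $n(D)=\infty$.

If $D$ is convex of dimension $n$, then $n(D)\le n$. Indeed, a small homothety moves any cycle of $O$ into $O\cap\operatorname{ri}D$, and open subsets of $\mathbb R^n$ have no reduced homology in degrees $\ge n$ [15, Proposition 3.29].

**Definition 2.2.** A nonempty set $D\subset X_0$ is *admissible* (at $x$) if the following two conditions hold.

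(a) The number $m(D)=\min\{\dim Y+\dim Z-1,\ n(D)\}$ is finite.

(b) The data are cone upper semicontinuous on $D$. That is, given $y\in D$ and neighborhoods $V_1\subset Y$, $V_2\subset Z$ of $0$, all $y'\in D$ near $y$ satisfy
$$F(x,y')\in F(x,y)+V_1-C,\qquad g(y')\in g(y)+V_2+K.$$

By (b), each set $\{y\in D:\Phi(y)\in v-P\}$ is open in $D$. Hence $\{(y,\lambda):L_\lambda(y)<r\}$ is open in $D\times\Lambda$. Indeed, a point $(y,\lambda)$ of this set has the neighborhood $\{\Phi\in v-P\}\times\{\mu:\mu(v)<r\}$ inside it, where $v=\Phi(y)+\eta e$ and $\eta>0$ is small.

**Definition 2.3.** Let $h$ be a real function on a topological space and $I$ an interval. The *depth* $\delta_k(h,I)$ is the supremum of $r'-r$ over all $r\le r'$ in $I$ for which the map
$$\widetilde H_k(\{h<r\})\to\widetilde H_k(\{h<r'\})$$
induced by inclusion is nonzero. It is $0$ if there is no such pair. We put $\delta_k(h)=\delta_k(h,\mathbb R)$ and, for $S\subset\Lambda$,
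$$\delta_k(S,I)=\sup_{\lambda\in S}\delta_k(L_\lambda,I).$$

For example, $\delta_0(h)$ is the greatest rise in level needed to join two path components of a sublevel set. Comparing sublevel sets shows that $\delta_k(h)$ is unchanged if the sets $\{h\le r\}$ are used, and that
$$|h-h'|\le\eta\ \Longrightarrow\ \delta_k(h')\le\delta_k(h)+2\eta.\tag{3}$$

We need one more device. Let $S$ be compact Hausdorff, let $O\subset D\times S$ be open, and put $O(\lambda)=\{y:(y,\lambda)\in O\}$. For a finite closed cover $(U_i)$ of $S$ and a tuple $\sigma=(i_0,\dots,i_j)$, with repetitions allowed, write $U_\sigma=\bigcap_lU_{i_l}$. Let $\partial\sigma$ be the usual alternating sum of the faces of $\sigma$.

A *$k$-system in $O$* consists of such a cover together with a singular $j$-chain $c(\sigma)$ in $D$ for each $\sigma$ with $j\le k$ and $U_\sigma\neq\emptyset$. We require that each $c(i)$ be a point, and that
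$$\partial c(\sigma)=c(\partial\sigma)\quad(j\geq1),\qquad |c(\sigma)|\times U_\sigma\subset O.$$
Here $|c(\sigma)|$ is the support of the chain, a compact set.

**Lemma 2.2.** (i) *If every $O(\lambda)$ is nonempty, there is a $0$-system in $O$.*

(ii) *Let $O\subset O'$ be open, and let $\widetilde H_k(O(\lambda))\to\widetilde H_k(O'(\lambda))$ be zero for every $\lambda\in S$. If there is a $k$-system in $O$, there is a $(k+1)$-system in $O'$.*

**Proof.** (i) For each $\lambda$, choose a point $y_\lambda$ and a closed neighborhood $V_\lambda$ of $\lambda$ with $\{y_\lambda\}\times V_\lambda\subset O$. Then take a finite subcover.

(ii) Fix $\lambda\in S$. For each tuple $\sigma$ of length $k+2$ with $\lambda\in U_\sigma$, the chain $c(\partial\sigma)$ is a reduced $k$-cycle in $O(\lambda)$. It therefore bounds a chain $b(\lambda,\sigma)$ in $O'(\lambda)$. There are finitely many such $\sigma$, so $\lambda$ has a closed neighborhood $V_\lambda$ with $|b(\lambda,\sigma)|\times V_\lambda\subset O'$ for all of them. We may also require that $V_\lambda$ miss every $U_i$ that does not contain $\lambda$.

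Take finitely many $V_\lambda$ covering $S$, and use the cover $(V_\lambda\cap U_i)$ indexed by pairs $(\lambda,i)$. Let $\tau=((\lambda_0,i_0),\dots,(\lambda_j,i_j))$ have nonempty intersection, and put $\sigma=(i_0,\dots,i_j)$. Each $U_{i_l}$ meets $V_{\lambda_0}$, so $\lambda_0\in U_\sigma$. Define $c'(\tau)=c(\sigma)$ for $j\le k$, and $c'(\tau)=b(\lambda_0,\sigma)$ for $j=k+1$. This is a $(k+1)$-system in $O'$. □

**Lemma 2.3.** *Let $S$ be a polytope of dimension $q$ and let $p:D\to S$ be continuous. Then there is no $q$-system in $\{(y,\lambda):p(y)\ne\lambda\}$.*

**Proof.** Suppose there is one. Choose $\eta>0$ such that the compact sets $p(|c(\sigma)|)$ and $U_\sigma$ are more than $2\eta$ apart for every $\sigma$. By compactness, a sufficiently fine triangulation $\mathcal T$ of $S$, of mesh less than $\eta$, has the following property. Whenever a simplex meets each of $U_{i_0},\dots,U_{i_j}$, where $j\le q$, the set $U_\sigma$ is nonempty and the simplex lies in its $\eta$-neighborhood.

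Order the vertices, and label each vertex $v$ by an index $i(v)$ with $v\in U_{i(v)}$. For $\tau=[v_0<\dots<v_j]$ put
$$\sigma(\tau)=(i(v_0),\dots,i(v_j)),\qquad\varphi(\tau)=p_\#c(\sigma(\tau)).$$
Then $\varphi$ is a chain map from the simplicial chains of $\mathcal T$ to the singular chains of $S$.

For $z\in S$, let $\nu(z)$ be a vertex at which $z$ has a largest barycentric coordinate. That coordinate is at least $1/(q+1)$. By uniform continuity, if $z_0,\dots,z_j$ are close enough together, all the $\nu(z_l)$ are vertices of the smallest simplex containing $z_0$. Send each sufficiently small singular simplex with vertices $z_0,\dots,z_j$ to $[\nu(z_0),\dots,\nu(z_j)]$, read as $0$ if a vertex repeats. This defines a chain map $\nu_\#$.

Let $\mathrm{sd}$ denote barycentric subdivision. For large $N$, the composite $\psi=\nu_\#\circ\mathrm{sd}^N\circ\varphi$ is a chain endomorphism of the simplicial chain complex of $\mathcal T$. If $\tau$ occurred in $\psi(\tau)$, some vertex of $\tau$ would equal $\nu(z)$ with $z\in p(|c(\sigma(\tau))|)$. Then $z$ would be within $2\eta$ of $U_{\sigma(\tau)}$, which is impossible. So $\psi$ has trace zero in every degree.

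However, $\psi$ sends vertices to vertices and $S$ is contractible. By the Hopf trace formula, the alternating sum of the traces equals $1$, a contradiction. □

## 3. Optimality condition

We begin with a theorem of the alternative. Its hypotheses involve one Lagrangian at a time.

**Lemma 3.1.** *Let $D$ be admissible, let $m=m(D)$, and write $N(\lambda,r)=\{y\in D:L_\lambda(y)<r\}$. Let $S\subset\Lambda$ be nonempty, compact and convex, and let $r_0\le\dots\le r_m$. Suppose that, for every $\lambda\in S$,*

(a) *$N(\lambda,r_0)\neq\emptyset$;*

(b) *$\widetilde H_k(N(\lambda,r_k))\to\widetilde H_k(N(\lambda,r_{k+1}))$ is zero for $0\le k<m$.*

*Then some $y\in D$ satisfies $L_\lambda(y)<r_m$ for all $\lambda\in S$.*

**Proof.** Lemma 2.2 gives an $m$-system in $\{(y,\lambda)\in D\times S:L_\lambda(y)<r_m\}$. Let $Q$ be the union of its supports. The set $Q$ is compact and $D$ is completely regular. So every cover of $Q$ by open subsets of $D$ admits a finite subordinate partition of unity on some open neighborhood of $Q$.

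We first replace $\Phi$ by a continuous majorant. For $y\in Q$, the set
$$S_y=\bigcup\{U_\sigma:y\in|c(\sigma)|\}$$
is compact, and $\lambda(\Phi(y))<r_m$ on it. Choose $\eta_y>0$ such that $v_y=\Phi(y)+\eta_ye$ satisfies $\lambda(v_y)<r_m$ on $S_y$. The set
$$W_y=\{y'\in D:\Phi(y')\in v_y-P\}\setminus\bigcup\{|c(\sigma)|:y\notin|c(\sigma)|\}$$
is an open neighborhood of $y$. Take a partition of unity $(\beta_j)$ on an open set $D'\supset Q$, subordinate to finitely many $W_{y_j}$, and put $\Psi=\sum_j\beta_jv_{y_j}$. Then $\Psi$ is continuous and $\Psi(y)-\Phi(y)\in P$ on $D'$.

If $y\in|c(\sigma)|$ and $\beta_j(y)>0$, then $y_j\in|c(\sigma)|$, so $U_\sigma\subset S_{y_j}$. Therefore
$$\lambda(\Psi(y))<r_m\quad\text{whenever }(y,\lambda)\in|c(\sigma)|\times U_\sigma.\tag{4}$$

Suppose the conclusion fails. Then each $y\in Q$ has some $\lambda\in S$ with $\lambda(\Psi(y))>L_\lambda(y)\ge r_m$. So the open sets $\{y\in D':\lambda(\Psi(y))>r_m\}$, $\lambda\in S$, cover $Q$. A second partition of unity gives an open set $D''$ with $Q\subset D''\subset D'$, a polytope $S'\subset S$, and a continuous map $p:D''\to S'$ such that
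$$p(y)(\Psi(y))>r_m\quad\text{for all }y\in D''.\tag{5}$$
Intersect the cover $(U_i)$ with $S'$. By (4) and (5), we obtain an $m$-system in
$$O=\{(y,\lambda)\in D''\times S':p(y)\ne\lambda\}.$$

Let $q=\dim S'$. If $q\le m$, this contradicts Lemma 2.3. If $q>m$, then $\dim Y+\dim Z-1>m$, and so $m=n(D)$. The fibers $O(\lambda)$ are open in $D$, and hence have no reduced homology in degrees $\ge m$. Repeated use of Lemma 2.2(ii) with $O'=O$ gives a $q$-system in $O$, again contradicting Lemma 2.3. □

The main result follows. By Lemma 2.1 it applies to weakly, Henig and globally efficient solutions, and to superefficient solutions when $C$ has a bounded closed base.

**Theorem 3.1.** *Let $x$ be an $H$-solution to the VEPC. Assume that $X_0$ is admissible, and let $m=m(X_0)$.*

(i) *We have*
$$\gamma\le\omega:=\sum_{k=0}^{m-1}\delta_k\big(\Lambda,(-\infty,0]\big).\tag{6}$$
*Thus, if $\omega<\infty$, some $(y^*,z^*)\in\Lambda$ satisfies*
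$$-\omega\le z^*(g(x))\le0,\qquad y^*(F(x,y))+z^*(g(y))\ge-\omega\quad\text{for all }y\in X_0.\tag{7}$$
*If moreover $g(x_0)-\omega k_0\in\operatorname{int}K$ for some $x_0\in X_0$, then $y^*\ne0$.*

(ii) *Suppose that $\gamma<\infty$, and let $\bar\lambda$ be a dual solution. For $0<t\le1$ put $\Lambda_t=(1-t)\bar\lambda+t\Lambda$. Then*
$$t\gamma\le\omega_t(\bar\lambda):=\sum_{k=0}^{m-1}\delta_k\big(\Lambda_t,[-\gamma,-(1-t)\gamma]\big).\tag{8}$$

**Proof.** Let $S\subset\Lambda$ be nonempty, compact and convex, and let $a<b$ be real numbers. Suppose that $d\le a$ on $S$, and that $\max_{\lambda\in S}L_\lambda(y)\ge b$ for all $y\in X_0$. We claim that
$$b-a\le\sum_{k=0}^{m-1}\delta_k(S,[a,b]).\tag{9}$$
Otherwise we can choose $a<r_0<\dots<r_m=b$ with $r_{k+1}-r_k>\delta_k(S,[a,b])$ for each $k<m$. Hypothesis (a) of Lemma 3.1 then holds because $d<r_0$ on $S$, and hypothesis (b) holds by the definition of depth. The lemma gives a point $y$ with $\max_SL_\lambda(y)<b$, a contradiction. This proves (9).

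Since $x$ is an $H$-solution, no $y\in X_0$ has both $F(x,y)\in-H$ and $g(y)\in\operatorname{int}K$. By (2),
$$\max_{\lambda\in\Lambda}L_\lambda(y)\ge0\quad\text{for all }y\in X_0.\tag{10}$$

(i) If $\gamma=0$, then (6) is clear. Otherwise apply (9) with $S=\Lambda$, $b=0$ and any real $a$ with $-\gamma\le a<0$. This gives (6).

Any dual solution now satisfies the second part of (7), and the first part follows by taking $y=x$. If $y^*=0$, then $z^*(k_0)=-1$ and $z^*(g(x_0)-\omega k_0)<0$. Hence $z^*(g(x_0))<-\omega$, contrary to (7).

(ii) We may assume that $\gamma>0$. We have $d\le-\gamma$ on $\Lambda_t$. Also, by (10),
$$\max_{\lambda\in\Lambda_t}L_\lambda(y)=(1-t)L_{\bar\lambda}(y)+t\max_{\lambda\in\Lambda}L_\lambda(y)\ge-(1-t)\gamma .$$
Apply (9) with $S=\Lambda_t$, $a=-\gamma$ and $b=-(1-t)\gamma$. □

**Corollary 3.1.** *Let $x\in A$, let $X_0$ be admissible, and assume Slater's condition. The following are equivalent.*

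(a) *Condition (1) holds for some $y^*\in H^*\setminus\{0\}$ and $z^*\in-K^*$.*

(b) *The point $x$ is an $H$-solution, $\gamma<\infty$, and $\liminf_{t\downarrow0}\omega_t(\bar\lambda)/t=0$ for some dual solution $\bar\lambda$.*

**Proof.** Under (a), we have $y^*(F(x,\cdot))\ge0$ on $A$, so $x$ is an $H$-solution. Normalizing $(y^*,z^*)$ gives $\gamma=0$. The interval in (8) is then a single point, so $\omega_t=0$.

Under (b), inequality (8) gives $\gamma=0$. Thus $L_{\bar\lambda}\ge0$ on $X_0$, where $\bar\lambda=(y^*,z^*)$. Evaluating at $x$ gives $z^*(g(x))=0$, and evaluating at a Slater point gives $y^*\ne0$. □

The substance of the corollary is that (b) implies (a). Any upper estimate for the depths can be used to verify (b). For instance, its last condition holds if the sets $\{L_\lambda<r\}$ have no reduced homology below degree $m$ for $\lambda$ near $\bar\lambda$ and $r$ near the dual value. No condition is imposed on the other Lagrangians.

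**Remark 3.1.** The bound (6) extends to problems in which $X_0$ is not admissible. Let $x$ be an $H$-solution. Suppose that every finite subset of $X_0$ containing $x$ lies in an admissible set $D$ for which $\omega$, computed on $D$, is at most $\rho$. By Theorem 3.1(i), the closed sets $\{\lambda\in\Lambda:L_\lambda(y)\ge-\rho\}$, $y\in X_0$, have the finite intersection property. Hence $\gamma\le\rho$.

For the exact rule in arbitrary dimension we use the following assumption on a point $x\in A$.

**(B)** *Slater's condition holds, and every finite subset of $X_0$ lies in an admissible set $D$ such that*
$$\widetilde H_k\big(\{y\in D:y^*(F(x,y))+z^*(g(y))<0\}\big)=0$$
*for all $0\le k<m(D)$, $y^*\in C^*$ and $z^*\in-K^*$.*

The choice $D=X_0$ is allowed when $X_0$ is admissible. The homological condition holds, in particular, if each of the displayed sets is empty or star-shaped.

The assumptions of [1] imply (B). Take $D=\operatorname{conv}\{y_1,\dots,y_N\}$. Then $m(D)<\infty$ and the displayed sets are convex, so only semicontinuity remains to be checked. For $y\in D$ and $0<t<1$, the set $(1-t)y+tD$ is a neighborhood of $y$ in the polytope $D$. Its points $y'$ satisfy
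$$F(x,y')\in F(x,y)+t\big(\operatorname{conv}\{F(x,y_1),\dots,F(x,y_N)\}-F(x,y)\big)-C.$$
The set multiplied by $t$ is compact, which gives the condition on $F$ in Definition 2.2(b). The same argument applies to $g$.

**Theorem 3.2.** *Let $x\in A$ satisfy* (B). *In each case below, $x$ is a solution of the stated kind if and only if (1) holds for some $z^*\in-K^*$ and some $y^*$ in the stated set.*

(i) *If $\operatorname{int}C\neq\emptyset$: weakly efficient, with $y^*\in C^*\setminus\{0\}$.*

(ii) *If $C$ has a base $B$: Henig efficient, with $y^*\in C^\Delta(B)$.*

(iii) *If $C$ has a bounded closed base: superefficient, with $y^*$ in the strong interior of $C^*$.*

(iv) *If $C$ has a base: globally efficient, with $y^*\in C^\sharp$.*

**Proof.** Part (iii) follows from (ii) and the facts quoted after Definition 2.1. In the other cases Lemma 2.1 gives sufficiency. For necessity, take the cone $H$ supplied by that lemma, and suppose that no $\lambda\in\Lambda$ has $L_\lambda\ge0$ on $X_0$.

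By compactness of $\Lambda$, there is a finite subset of $X_0$ on which every $L_\lambda$ takes a negative value. Let $D$ contain this set, as in (B). Lemma 3.1 with $S=\Lambda$ and $r_0=\dots=r_m=0$ then contradicts (10), which holds for every $H$-solution.

Hence $L_\lambda\ge0$ on $X_0$ for some $\lambda=(y^*,z^*)\in\Lambda$. As in Corollary 3.1, $z^*(g(x))=0$ and $y^*\neq0$. By the choice of $H$, the functional $y^*$ lies in the stated set. □

## 4. Application

The results above apply to constrained vector variational inequalities, where $F(x,y)=(Tx,y-x)$, and to constrained vector optimization, where $F(x,y)=f(y)-f(x)$. We first treat separable problems. We then use vector optimization problems to show that the results are sharp. Both parts need the following elementary fact.

**Lemma 4.1.** *For each cell $\sigma$ of a finite polytopal complex let $h_\sigma$ be an affine function, with $h_\tau\le h_\sigma$ on $\tau$ whenever $\tau$ is a face of $\sigma$. Let $h=h_\sigma$ on $\operatorname{ri}\sigma$. Then $\{h\le r\}$ deformation retracts onto the subcomplex of cells with $\max_\sigma h_\sigma\le r$.*

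**Proof.** The set $\{h\le r\}$ is the union of the closed pieces $\sigma_r=\{y\in\sigma:h_\sigma(y)\le r\}$. Treat the cells with $\emptyset\neq\sigma_r\ne\sigma$ in order of decreasing dimension. Choose $q\in\operatorname{ri}\sigma$ with $h_\sigma(q)>r$. Pushing radially away from $q$ deforms $\sigma_r$, within itself, onto $\sigma_r\cap\partial\sigma$. This set is covered by the pieces of the proper faces of $\sigma$. No other remaining piece meets $\operatorname{ri}\sigma$, so the deformation extends by the identity. □

Suppose now that $X_0=X_1\times\dots\times X_N$ and that, for the given $x$,
$$F(x,y)=\sum_{i=1}^NF_i(y_i),\qquad g(y)=\sum_{i=1}^Ng_i(y_i).$$
The bifunction of a Nash game, $\sum_i[f_i(y_i,x_{-i})-f_i(x)]$, has this form. For $\lambda=(y^*,z^*)$ write $L_{\lambda,i}=y^*\circ F_i+z^*\circ g_i$.

**Theorem 4.1.** *Let the $X_i$ be polytopes, let the $F_i$ and $g_i$ be continuous, and let $\dim Y+\dim Z=m+1<\infty$. Suppose that $\delta_k(L_{\lambda,i})\le\theta<\infty$ for all $\lambda\in\Lambda$, all $i$ and all $k<m$. If $x$ is an $H$-solution, then $\gamma\le m\theta$, whatever the value of $N$.*

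**Proof.** By (6), it suffices to prove that $\delta_k(L_\lambda)\le\theta$ for $k<m$. Fix $\lambda$ and $\eta>0$. Approximate each $L_{\lambda,i}$ within $\eta$ by a function $h_i$ that is affine on the simplices of a triangulation of $X_i$. By (3), $\delta_k(h_i)\le\theta'=\theta+2\eta$ for $k<m$.

Filter the simplicial chain complex of $X_i$ by assigning to each simplex, as its level, the maximum of $h_i$ on it. By Lemma 4.1, this filtered complex computes the homology of the closed sublevel sets of $h_i$ and the maps between them. Likewise, the tensor product of these complexes, in which levels add, does so for $h=\sum_ih_i$.

We use Barannikov's normal form [16]. It says that a finite dimensional filtered chain complex over a field is a filtered direct sum of complexes with one generator and of complexes with two generators $u,v$ satisfying $\partial u=v$. Since $X_i$ is contractible, its complex has exactly one summand of the first type, generated by an element $a_i$ of degree $0$. In a summand of the second type, $v$ is a reduced cycle that does not bound below the level of $u$. So if $\deg v<m$, the levels of $u$ and $v$ differ by at most $\theta'$.

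Expand the tensor product into a direct sum, and consider a reduced $k$-cycle of level at most $r$, where $k<m$. Its component along $a_1\otimes\dots\otimes a_N$ is zero, because that is the only summand with nonzero augmentation. Every other summand with nonzero chains in degree $k$ has a factor $(u,v)$ with $\deg v<m$. The map $v\mapsto u$, $u\mapsto0$ on this factor, with the usual signs, contracts the summand and raises levels by at most $\theta'$. So the cycle bounds at level $r+\theta'$.

Thus $\delta_k(h)\le\theta'$, and (3) gives $\delta_k(L_\lambda)\le\theta+2\eta+2N\eta$. Let $\eta\to0$. □

This is an estimate of the type given in [6], with depth in place of the lack of convexity. Depth is never the larger of the two. Indeed, if $h-\rho\le\tilde h\le h$ with $\tilde h$ convex, then
$$\{h<r\}\subset\{\tilde h<r\}\subset\{h<r+\rho\},$$
so $\delta_k(h)\le\rho$ for every $k$. Unlike the lack of convexity, depth is invariant under homeomorphisms of the domain.

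**Theorem 4.2.** *Let $m\ge1$, $\alpha_0,\dots,\alpha_{m-1}\ge0$ and $\eta>0$. Take $C=\mathbb R^m_+$, $H=\operatorname{int}C$, $K=\mathbb R_+$, $c_0=(1,\dots,1)$ and $k_0=1$. There is a vector optimization problem with continuous data on an $m$-simplex, satisfying Slater's condition, that has a weakly efficient solution for which*
$$\gamma=\alpha_0+\dots+\alpha_{m-1},\qquad\delta_k(\Lambda,\mathbb R)\le\alpha_k+\eta\quad(0\le k<m).$$
*Consequently, if the sum in (6) can be replaced by a continuous function $\Theta$ of its $m$ terms, nondecreasing in each of them, then $\Theta(\alpha_0,\dots,\alpha_{m-1})\ge\sum_k\alpha_k$.*

**Proof.** Let $X_0$ be the simplex of probability vectors in $\mathbb R^{m+1}$. Put $b=1/(m+1)$ and $x=(b,\dots,b)$. Let $s_j=\sum_{k<j}\alpha_k$ and $s=s_m$. Fix $R>2ms/b$ and $0<\varepsilon<b/2$.

Writing $y_{[1]}\ge\dots\ge y_{[m+1]}$ for the ordered coordinates of $y$, define
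$$\beta(y)=\sum_{k=0}^{m-1}\alpha_k\min\{1,y_{[k+2]}/\varepsilon\},\qquad u_i(y)=R(y_i-b)+\beta(y)-s.$$
Let $f=(u_1,\dots,u_m)$ and $g=-u_{m+1}$. Then $f(x)=0$ and $g(x)=0$, and $g$ is positive at the first vertex.

*Weak efficiency.* If $y_{[m+1]}\ge\varepsilon$, then $\sum_iu_i(y)=0$. Otherwise $y_{[1]}-b>b/(2m)$, and some $u_i(y)$ is positive. In neither case can we have both $f(y)\in-\operatorname{int}C$ and $g(y)\ge0$. So $x$ is weakly efficient.

*The gap.* The normalized Lagrangians are the functions
$$\sum_iw_iu_i=\ell+\beta,\qquad \ell(y)=R(\langle w,y\rangle-b)-s,$$
where $w$ is a probability vector. Each has mean value $-s$ over the vertices. For the uniform $w$, the Lagrangian is $\beta-s\ge-s$. Hence $\gamma=s$.

*The depths.* Fix $w$ and $k<m$. Put $\hat\beta=s_j$ on the relative interiors of the $j$-faces, so that $\beta\le\hat\beta$. Let $\Omega(r)=\{\ell+\hat\beta\le r\}$. By Lemma 4.1, $\Omega(r)$ deformation retracts onto the complex of faces $\sigma$ with $\max_\sigma\ell+s_{\dim\sigma}\le r$.

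All vertices of a reduced simplicial $k$-cycle of this complex satisfy $\ell\le r-s_k$. The cycle bounds in the simplex spanned by these vertices, whose $(k+1)$-faces lie in $\Omega(r+\alpha_k)$. Therefore
$$\widetilde H_k(\Omega(r))\to\widetilde H_k(\Omega(r+\alpha_k))\quad\text{is zero.}\tag{11}$$

Define a continuous map $J:X_0\to X_0$ by
$$J(y)_i=\frac{(y_i-\varepsilon)_+}{\sum_l(y_l-\varepsilon)_+}.$$
Then $\|J(y)-y\|_1\le2(m+1)\varepsilon$, so $\ell$ varies by at most $\kappa=2R(m+1)\varepsilon$ on the segment $[y,J(y)]$. On this segment no number $\min\{1,y_i/\varepsilon\}$ exceeds its initial value, so $\beta\le\beta(y)$ there. Also $\hat\beta(J(y))\le\beta(y)$, since the positive coordinates of $J(y)$ correspond to the coordinates of $y$ greater than $\varepsilon$.

Let $r'>r+\alpha_k+\kappa$. It follows that the inclusion $\{\ell+\beta<r\}\to\{\ell+\beta<r'\}$ is homotopic to the composite
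$$\{\ell+\beta<r\}\xrightarrow{\,J\,}\Omega(r+\kappa)\subset\Omega(r+\kappa+\alpha_k)\subset\{\ell+\beta<r'\}.$$
By (11), this composite is zero on $\widetilde H_k$. Thus $\delta_k(\Lambda,\mathbb R)\le\alpha_k+\kappa$, and it remains to choose $\varepsilon$ so that $\kappa\le\eta$. The last assertion follows by letting $\eta\to0$. □

Taking all the $\alpha_k$ equal and $N=1$ shows that the factor $m$ in Theorem 4.1 is also optimal.

**Example 4.1.** Let $X_0$ be the closed unit ball of a nonzero Hilbert space $X$. Put
$$Y=\mathbb R\times X,\quad C=\{(a,v):a\ge\|v\|\},\quad K=\mathbb R_+,\quad g\equiv1,\quad f(y)=(-\|y\|^2,y).$$
The point $x=0$ is weakly efficient, since $\|y\|^2\le\|y\|$ on $X_0$. Condition (1) forces $z^*=0$. It then fails for every $y^*\in C^*\setminus\{0\}$, because $y^*(f(y))+y^*(f(-y))<0$ for $y\neq0$. In particular, $\gamma>0$.

Every Lagrangian is concave. If $\{L_\lambda<r\}$ contains the open ball, it is star-shaped. Otherwise, pushing radially from an interior point where $L_\lambda\ge r$ deforms it onto its intersection with the unit sphere. On the sphere $L_\lambda$ agrees with an affine function, so this intersection is empty, contractible, or the whole sphere.

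If $\dim X=n<\infty$, then $m=n$ and reduced homology occurs only in degree $m-1$. So the range $k<m(D)$ in (B) cannot be shortened. If $\dim X=\infty$, the sphere is contractible and every depth vanishes. So the finiteness condition in Definition 2.2 cannot be dropped from Theorem 3.1 or from (B).

**Example 4.2.** Let $X_0=[-1,1]$, $C=\mathbb R^2_+$, $H=\operatorname{int}C$, $K=\mathbb R_+$, $c_0=(1,1)$, $k_0=1$, and
$$f(y)=(y+y^2,\,-y+y^2),\qquad g(y)=y^2,\qquad x=0.$$
The point $x$ is weakly efficient, Slater's condition holds, and the Lagrangians near the dual solution $((\frac12,\frac12),0)$ are convex. So condition (b) of Corollary 3.1 holds.

On the other hand, the closed cone generated by $(f,-g)(X_0)+\mathbb R^3_+$ lies in $\{u:\max\{u_1,u_2\}+2u_3\ge0\}$. It contains $(2,0,-1)$ and $(0,2,-1)$ but not their midpoint, so $(f,-g)$ is not nearly subconvexlike. Moreover, the Lagrangian $-y^2$ has disconnected sublevel sets. The local condition therefore covers problems in which both near subconvexlikeness and global acyclicity fail.
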